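\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Shr}{\texttt{ShrDB}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Finding Small Dense Bipartite-like Subgraphs\\ by a Shrinking Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Peng proved that in a graph containing a subgraph of volume at most $k$ and
\textit{bipartiteness ratio} at most $\theta$, one can efficiently find a subgraph of volume
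at most $2k^{1+\epsilon}$ and ratio at most $4\sqrt{\theta/\epsilon}$. They also proved a
local version. We give a short, self-contained proof of both theorems from one procedure.
It runs the power method and, after each step, moves all entries towards zero by the least
amount that makes the support small. As in the Misra--Gries algorithm for frequent items,
the errors telescope, so their total does not grow with the number of steps. This replaces
both the Lov\'asz--Simonovits curve and the separate analysis of a truncated walk. It also
lowers the local running time from $O(\epsilon^2\theta^{-2}k^{1+\epsilon}\ln^3k)$ to
$O(\epsilon\theta^{-1}k^{1+\epsilon}\ln^2k)$.
\end{abstract}

\section{Introduction}
This paper concerns the search for small, nearly bipartite and nearly isolated parts of an
undirected graph $G=(V,E)$. For disjoint sets $L,R\subseteq V$ with nonempty union $U$,
Trevisan~\cite{Tre09} introduced the \textit{bipartiteness ratio}, or \textit{B-ratio},
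\[
\beta(L,R)=\frac{2e(L)+2e(R)+e(U,\bar U)}{\vol(U)}=1-\frac{2e(L,R)}{\vol(U)}\in[0,1].
\]
Here $e(\cdot)$ counts the edges inside a set, $e(\cdot,\cdot)$ counts those between two
sets, and $\vol(U)$ is the total degree of $U$.

Li and Peng~\cite{LP13} used pairs of small volume and small B-ratio as a model of Web
communities. They gave a bicriteria approximation algorithm for finding such pairs, and a
\textit{local} algorithm, which starts at a given vertex and reads only a small part of the
graph. Our aim is a simpler proof of these results.

\subsection{Our Results}
The first theorem is Theorem~1 of~\cite{LP13}, with the same constants.

\begin{theorem}\label{thm:global}
Let $0<\theta<1/4$, $k>4$ and $0<\epsilon<1/2$. Suppose that some pair $U=(L,R)$ has
$\vol(U)\le k$ and $\beta(L,R)\le\theta$. Then a polynomial time algorithm, given
$G,k,\theta,\epsilon$, finds a pair $(X,Y)$ with $\vol(X\cup Y)\le 2k^{1+\epsilon}$ and
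$\beta(X,Y)\le4\sqrt{\theta/\epsilon}$.
\end{theorem}

The algorithm runs one procedure from every start vertex. That procedure is already local,
and a single run gives Theorem~2 of~\cite{LP13} in the following stronger form.

\begin{theorem}\label{thm:local}
Let $0<\theta<1/12$ and $k>4$, and let $U=(L,R)$ have $\vol(U)\le k$ and
$\beta(L,R)\le\theta$. There is a set $U_\theta\subseteq U$ with
$\vol(U_\theta)\ge\vol(U)/2$ such that, for all $v\in U_\theta$ and $0<\epsilon<1/2$, a
deterministic local algorithm, given $v,k,\theta,\epsilon$, finds a pair $(X,Y)$ with
$\vol(X\cup Y)\le8k^{1+\epsilon}$ and $\beta(X,Y)\le18\sqrt{\theta/\epsilon}$. It takes time
$O(1+\epsilon\theta^{-1}k^{1+\epsilon}\ln^2k)$.
\end{theorem}

The statement in~\cite{LP13} assumes $k>2560000$, and its running time is larger by a factor
of order $\epsilon\theta^{-1}\ln k$, the number of iterations. Their spectral
characterization of small subgraphs with small B-ratio also follows from our argument
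(Corollary~\ref{cor:spectral}).

\subsection{Our Techniques}
Trevisan's inequality says that a vector with no good sweep set has a Rayleigh quotient
bounded away from the maximum. So the power method, suitably normalized, either meets a good
sweep set or decays quickly. A pair of small B-ratio prevents quick decay. The difficulty is
that the sweep set found in this way may be large.

We force every iterate to have support of volume at most $K$, so that \textit{all} sweep sets
are small. After each multiplication we move every entry towards zero by the least amount
$\tau$ that achieves this. No entry changes by more than $\tau$, while the $\ell_1$ norm drops
by at least $K\tau$. The $\ell_1$ norm starts at $1$ and never grows. Hence the amounts $\tau$
sum to at most $1/K$, however many steps we take.

For comparison, the proof in~\cite{LP13} sets up a signed Lov\'asz--Simonovits curve, proves a
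recurrence for it by counting directed edges, and solves the recurrence by induction against a
concave majorant. It then introduces a truncated process and transfers the upper and lower
bounds to that process. Here this work is done by Trevisan's inequality and the two displayed
estimates in the proof of Lemma~\ref{lem:upper}. The set $U_\theta$ comes from one application
of Markov's inequality. We prove every lemma we use, including Trevisan's.

\subsection{Related Works}
For conductance, the analogue of Theorem~\ref{thm:global} is due to Kwok and Lau~\cite{KL12}
and to Oveis Gharan and Trevisan~\cite{OT12}. Both use the curve of Lov\'asz and
Simonovits~\cite{LS90}. Macgregor and Sun~\cite{MS21} treat the B-ratio using that curve and
PageRank on a double cover, with a different volume guarantee, $O(k/\theta)$.

The closest approach that avoids the curve is the spectral one of Arora, Barak and
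Steurer~\cite{ABS10}; see also O'Donnell and Witmer~\cite{OW12}. Kwok, Lau and
Lee~\cite[Section~4]{KLL15} apply it to local partitioning by conductance. They bound the
Rayleigh quotient of a walk vector, bound its $\ell_2$ norm from below, convert it into a vector
of small support, and show that the argument survives truncation of the walk, before applying
a Cheeger-type inequality. Subtracting a level to obtain a small support is an idea from this
line of work and from~\cite{GMT06}. By subtracting inside the iteration, we need neither a
conversion step nor a perturbation bound for Rayleigh quotients.

The local algorithms of~\cite{KL12,LP13} use the truncation of Spielman and Teng~\cite{ST04},
which deletes the entries below a preset level. Its error bound grows linearly with the number
of steps, and this is the factor saved in Theorem~\ref{thm:local}. Our shrinking rule, and the
charging of error to lost mass, come from the frequent items algorithm of Misra and
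Gries~\cite{MG82}, in the form used by Agarwal et al.~\cite{ACHPWY12}. Shrinking by a fixed
amount has been used for local clustering through $\ell_1$-regularized
PageRank~\cite{FRSCM19}, and Yuan and Zhang~\cite{YZ13} study a power method that keeps the
largest entries unchanged and drops the rest. We know of no earlier use of the Misra--Gries
rule in local graph partitioning.

\section{Preliminaries}
Let $G$ have $n$ vertices, none isolated, with adjacency matrix $A$, degrees $d(v)$ and degree
matrix $D$. Edges may carry weights, in which case they are counted by weight. Weights are at
least $1$, a normalization that is implicit in the proofs of~\cite{LP13}. Apart from the local
running time, we use only that $d(v)\ge1$. An arithmetic operation, a degree query and reading
one adjacency list entry each take unit time.

For $f,g:V\to\mathbb R$ put
\[
\ip fg=\sum_ud(u)f(u)g(u),\quad \norm f_2^2=\ip ff,\quad
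\norm f_1=\sum_ud(u)|f(u)|,\quad \norm f_\infty=\max_u|f(u)|.
\]
Let $\delta_v$ equal $1/d(v)$ at $v$ and $0$ elsewhere. Then $\ip{\delta_v}f=f(v)$,
$\norm{\delta_v}_1=1$ and $\norm{\delta_v}_2^2=1/d(v)$.

We iterate the matrix $P=\frac12(I-D^{-1}A)$, that is,
\[
(Pf)(u)=\frac1{2d(u)}\sum_wA_{uw}\bigl(f(u)-f(w)\bigr).
\]
It is self-adjoint for our inner product. By the triangle inequality it increases neither
$\norm\cdot_1$ nor $\norm\cdot_\infty$. Its eigenvalues lie in $[0,1]$, since
\[
\ip f{Pf}=\frac12\sum_{uw\in E}A_{uw}\bigl(f(u)-f(w)\bigr)^2,\qquad
\ip f{(I-P)f}=\frac12\sum_{uw\in E}A_{uw}\bigl(f(u)+f(w)\bigr)^2 .
\]
We write $U$ both for a pair $(L,R)$ and for its union. The \textit{signed indicator} $\psi$ of
the pair is $1$ on $L$, $-1$ on $R$ and $0$ elsewhere. It has $\norm\psi_2^2=\vol(U)$, and as
$z^2/2\le|z|$ for $|z|\le2$,
\begin{equation}\label{eq:psi}
\ip\psi{(I-P)\psi}\le\sum_{uw\in E}A_{uw}|\psi(u)+\psi(w)|=\beta(L,R)\vol(U).
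\end{equation}

\begin{definition}[Sweep sets]
The \textit{sweep sets} of $f$ are the pairs $(\{f>s\},\{f<-s\})$ with $0\le s<\norm f_\infty$.
\end{definition}

The next lemma and its proof are Trevisan's.

\begin{lemma}[\cite{Tre09}]\label{lem:tre}
If every sweep set of $f$ has B-ratio at least $\Theta\ge0$, then
$\ip f{Pf}\le(1-\Theta^2/4)\norm f_2^2$.
\end{lemma}

\begin{proof}
For $s\ge0$ let $\psi_s$ be the signed indicator of $(\{f>s\},\{f<-s\})$. By the equality
in~\eqref{eq:psi},
\[
\Theta\sum_ud(u)|\psi_s(u)|\le\sum_{uw\in E}A_{uw}|\psi_s(u)+\psi_s(w)|.
\]
Integrate against $2s\,ds$ on $[0,\infty)$. The left side gives $\Theta\norm f_2^2$. With
$a=f(u)$ and $b=f(w)$, the term $|\psi_s(u)+\psi_s(w)|$ gives $a^2+b^2$ if $ab\ge0$, and
$|a^2-b^2|$ otherwise. Both are at most $|a+b|\sqrt{2a^2+2b^2}$. Cauchy--Schwarz over the edges
now yields
\[
\Theta\norm f_2^2\le\sqrt{2\ip f{(I-P)f}}\,\sqrt{2\norm f_2^2},
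\]
which rearranges to the claim.
\end{proof}

The following operator keeps supports small.

\begin{definition}[Shrinking operator]
Given $g:V\to\mathbb R$ and $K>0$, let $\tau\ge0$ be the least number with
$\vol(\{|g|>\tau\})\le K$, and set
\[
[g]_K(u)=\sgn(g(u))\max\{|g(u)|-\tau,\,0\}.
\]
\end{definition}

\begin{fact}\label{fact:shrink}
The vector $f=[g]_K$ satisfies
\[
\text{(a) }\ \vol(\supp f)\le K,\qquad
\text{(b) }\ \norm f_2^2\le\ip fg,\qquad
\text{(c) }\ K\norm{g-f}_\infty\le\norm g_1-\norm f_1 .
\]
\end{fact}

\begin{proof}
Part (a) holds by the choice of $\tau$, and (b) holds because $f(u)$ lies between $0$ and
$g(u)$. Part (c) is trivial if $\tau=0$. If $\tau>0$, minimality gives
$\vol(\{|g|\ge\tau\})>K$. On this set $|g|-|f|=\tau$, and $|g|\ge|f|$ everywhere. Hence
$\norm g_1-\norm f_1\ge K\tau\ge K\norm{g-f}_\infty$.
\end{proof}

\section{An Approximation Algorithm for Small Dense Bipartite-like Subgraphs}
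All our results use the procedure \Shr\ (``shrink for dense bipartite'').

\begin{center}
\begin{tabular}{|p{0.94\textwidth}|}
\hline
\Shr$(G,v,K,T)$\\
\hline
Input: A graph $G$, a vertex $v$, a volume bound $K\ge d(v)$ and an integer $T\ge0$.

Output: A pair $(X,Y)$.
\begin{enumerate}
\item Set $f_0=\delta_v$, and $f_t=[Pf_{t-1}]_K$ for $t=1,\dots,T$.
\item Among the sweep sets of $f_0,\dots,f_T$, return one of least B-ratio.
\end{enumerate}\\
\hline
\end{tabular}
\end{center}

There is always an output, since $(\{v\},\emptyset)$ is a sweep set of $f_0$. By
Fact~\ref{fact:shrink}(a) the output has volume at most $K$. To bound its B-ratio, we estimate
from both sides the \textit{return value}
\[
r_t(v)=(P^t\delta_v)(v)=\ip{\delta_v}{P^t\delta_v}.
\]

\subsection{An Upper Bound for the Return Value}

\begin{lemma}\label{lem:upper}
If the output of \Shr$(G,v,K,T)$ has B-ratio $\Theta$, then
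\begin{equation}\label{eq:upper}
r_T(v)\le\frac1K+\frac{e^{-T\Theta^2/4}}{d(v)}.
\end{equation}
In particular, if $r_T(v)\ge2/K$, then $\Theta^2\le(1+4\ln K)/(T+1)$.
\end{lemma}

\begin{proof}
First, $f_T$ is close to $P^T\delta_v$. We have
$P^T\delta_v-f_T=\sum_{t=1}^TP^{T-t}(Pf_{t-1}-f_t)$, and $P$ increases neither
$\norm\cdot_\infty$ nor $\norm\cdot_1$. So Fact~\ref{fact:shrink}(c) gives
\begin{equation}\label{eq:close}
\norm{P^T\delta_v-f_T}_\infty\le\sum_{t=1}^T\norm{Pf_{t-1}-f_t}_\infty
\le\frac1K\sum_{t=1}^T\bigl(\norm{f_{t-1}}_1-\norm{f_t}_1\bigr)\le\frac1K .
\end{equation}
Second, $f_T$ is small. By Fact~\ref{fact:shrink}(b), Cauchy--Schwarz for the positive
semidefinite form $\ip\cdot{P\,\cdot}$, and Lemma~\ref{lem:tre},
\begin{equation}\label{eq:decay}
\norm{f_t}_2^2\le\ip{f_t}{Pf_{t-1}}\le\sqrt{\ip{f_t}{Pf_t}\ip{f_{t-1}}{Pf_{t-1}}}
\le\Bigl(1-\frac{\Theta^2}4\Bigr)\norm{f_t}_2\norm{f_{t-1}}_2 .
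\end{equation}
Thus $\norm{f_T}_2\le e^{-T\Theta^2/4}\norm{\delta_v}_2$, and so
$f_T(v)=\ip{\delta_v}{f_T}\le e^{-T\Theta^2/4}/d(v)$. With~\eqref{eq:close} this
proves~\eqref{eq:upper}.

If $r_T(v)\ge2/K$, then~\eqref{eq:upper} and $d(v)\ge1$ give $T\Theta^2\le4\ln K$. Adding
$\Theta^2\le1$ gives the last claim.
\end{proof}

\subsection{A Lower Bound for the Return Value}
Part~1 of the next lemma is the convexity argument of~\cite{OT12,OW12,LP13}. Part~2 is needed
only for Theorem~\ref{thm:local}. It uses the top eigenspaces of $P$, as Li and Peng do, but
argues vertex by vertex. This gives one set $U_\theta$ that works for all $t$, and hence for all
$\epsilon$.

\begin{lemma}\label{lem:lower}
Let $U=(L,R)$ have $\vol(U)\le k$ and $\beta(L,R)\le\theta$, where $0<\theta<1$.
\begin{enumerate}
\item For each integer $t\ge0$, some $v\in U$ has $r_t(v)\ge(1-\theta)^t/k$.
\item If $\theta<1/8$, there is a set $U_\theta\subseteq U$ with $\vol(U_\theta)\ge\vol(U)/2$
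such that $r_t(v)\ge(1-8\theta)^t/(4k)$ for all $v\in U_\theta$ and all integers $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the signed indicator of $U$. By~\eqref{eq:psi},
$\ip\psi{(I-P)\psi}\le\theta\vol(U)=\theta\norm\psi_2^2$.
\begin{enumerate}
\item Expanding $\psi$ in an eigenbasis of $P$ and applying Jensen's inequality to
$x\mapsto x^t$ gives $\ip\psi{P^t\psi}\ge(1-\theta)^t\vol(U)$. Since
$\psi=\sum_{v\in U}\pm d(v)\delta_v$, the triangle inequality for the seminorm
$\ip f{P^tf}^{1/2}$ gives $\ip\psi{P^t\psi}\le\vol(U)^2\max_{v\in U}r_t(v)$. The two bounds
together prove the claim.

\item Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $P$ with
eigenvalue at least $1-8\theta$. Then
$8\theta\norm{\psi-\Pi\psi}_2^2\le\ip\psi{(I-P)\psi}$, so
$\norm{\psi-\Pi\psi}_2^2\le\vol(U)/8$. Put
\[
U_\theta=\{v\in U:|(\Pi\psi)(v)|\ge1/2\}.
\]
Each $v\in U\setminus U_\theta$ contributes at least $d(v)/4$ to $\norm{\psi-\Pi\psi}_2^2$, so
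$\vol(U\setminus U_\theta)\le\vol(U)/2$. For $v\in U_\theta$ we have
$1/2\le|\ip{\Pi\delta_v}\psi|\le\norm{\Pi\delta_v}_2\sqrt k$. Therefore
$r_t(v)\ge(1-8\theta)^t\norm{\Pi\delta_v}_2^2\ge(1-8\theta)^t/(4k)$.\qedhere
\end{enumerate}
\end{proof}

It remains to choose $K$ and $T$. We use the inequality $1-x\ge e^{-x/(1-x)}$ for $0\le x<1$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
As in~\cite{LP13}, take $K=2k^{1+\epsilon}$ and $T=\lfloor\epsilon\ln(2k)/(2\theta)\rfloor$.
Run \Shr$(G,v,K,T)$ from every $v$ with $d(v)\le K$ and keep the best output. Its volume is at
most $K$; let $\Theta$ be its B-ratio. Since $\theta<1/4$ and $2k\le k^{3/2}$,
\[
(1-\theta)^T\ge e^{-4\theta T/3}\ge(2k)^{-2\epsilon/3}\ge k^{-\epsilon}.
\]
By Lemma~\ref{lem:lower}, some $v\in U$ has $r_T(v)\ge k^{-1-\epsilon}=2/K$. This vertex is
tried, because $d(v)\le k$. As $K\le(2k)^{3/2}$, Lemma~\ref{lem:upper} gives
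\[
\Theta^2\le\frac{1+4\ln K}{T+1}\le7\ln(2k)\cdot\frac{2\theta}{\epsilon\ln(2k)}
<\frac{16\,\theta}\epsilon .
\]
Like the algorithm of~\cite{LP13}, ours makes at most $n(T+1)$ multiplications and sweeps, so
its time is polynomial in $n$, $\ln k$ and $1/\theta$. (In an unweighted graph we may assume
$1/\theta\le\vol(V)$. Otherwise $\beta(L,R)=0$, and breadth-first search finds a bipartite
component of volume at most $k$.)
\end{proof}

\begin{remark}
The same proof covers Li and Peng's own algorithm \texttt{SwpDB}, which examines the sweep sets
of volume at most $K$ of the exact vectors $P^t\delta_v$. For the analysis only, let
$f_t=\sgn(P^t\delta_v)\max\{|P^t\delta_v|-1/K,\,0\}$. Since $\norm{P^t\delta_v}_1\le1$, the
support of $f_t$ has volume at most $K$, so all its sweep sets are examined. The bounds
$\norm{P^t\delta_v-f_t}_\infty\le1/K$ and $\norm{f_0}_2\le\norm{\delta_v}_2$ are immediate.
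Also $\norm{P^t\delta_v-Pf_{t-1}}_\infty\le1/K$, so $f_t(u)$ lies between $0$ and
$(Pf_{t-1})(u)$. Hence~\eqref{eq:decay} holds, and so does Lemma~\ref{lem:upper}.
\end{remark}

Using a trace bound in place of Lemma~\ref{lem:lower}, as in~\cite{ABS10,LP13}, recovers the
spectral characterization. Let $\lambda_0\le\dots\le\lambda_{n-1}$ be the eigenvalues of the
normalized Laplacian, which are those of $2P$.

\begin{corollary}\label{cor:spectral}
Let $2\le k\le n$, $\eta>0$ and $0<\epsilon<1$. If $\lambda_{n-k}\ge2-2\eta$, then a pair of
volume at most $2\vol(V)/k^{1-\epsilon}$ and B-ratio $O(\sqrt{(\eta/\epsilon)\log_kn})$ can be
found in time polynomial in $n$ and $1/\eta$.
\end{corollary}

\begin{proof}
Take $K=2\vol(V)/k^{1-\epsilon}$, which exceeds the minimum degree, and
$T=\lfloor\epsilon\ln k/(2\eta)\rfloor$. Let $\Theta$ be the least B-ratio returned by
\Shr$(G,v,K,T)$ over all $v$ with $d(v)\le K$. We may assume $\eta\le1/2$, as otherwise
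$\Theta\le1$ suffices. Inequality~\eqref{eq:upper} holds for every vertex, because $d(v)>K$
implies $r_T(v)\le\norm{\delta_v}_2^2<1/K$. Thus
\[
k^{1-\epsilon}\le k(1-\eta)^T\le\Tr(P^T)=\sum_vd(v)r_T(v)
\le\tfrac12k^{1-\epsilon}+ne^{-T\Theta^2/4}.
\]
Hence $(T+1)\Theta^2\le1+4\ln(2n)$, which gives the stated bound.
\end{proof}

\section{A Local Algorithm for Small Dense Bipartite-like Subgraphs}
The local algorithm is the single call \Shr$(G,v,K,T)$ with
\[
K=8k^{1+\epsilon},\qquad T=\Bigl\lfloor\frac{\epsilon\ln k}{24\,\theta}\Bigr\rfloor .
\]

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $U_\theta$ from Lemma~\ref{lem:lower} and let $v\in U_\theta$, so that $d(v)\le k\le K$.
\begin{itemize}
\item (Correctness.) The output has volume at most $K$; let $\Theta$ be its B-ratio. Since
$\theta<1/12$, we have $(1-8\theta)^T\ge e^{-24\theta T}\ge k^{-\epsilon}$. Hence
$r_T(v)\ge k^{-1-\epsilon}/4=2/K$. As $K\le k^3$, Lemma~\ref{lem:upper} gives
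\[
\Theta^2\le\frac{1+4\ln K}{T+1}\le13\ln k\cdot\frac{24\,\theta}{\epsilon\ln k}
<\frac{18^2\,\theta}\epsilon .
\]

\item (Running time.) Store only nonzero entries, in a balanced search tree. At most $K$ edges
meet $\supp f_{t-1}$, and one scan of them computes $Pf_{t-1}$, which has at most $2K$ nonzero
entries. Sorting these by absolute value gives $\tau$ and $f_t$. To evaluate the sweep sets of
$f_t$, insert the vertices of its support in decreasing order of $|f_t|$, and update
$\vol(X\cup Y)$ and $e(X,Y)$ from their adjacency lists. An iteration therefore costs
$O(K\ln K)$, and the total is
\[
O(1+TK\ln K)=O(1+\epsilon\theta^{-1}k^{1+\epsilon}\ln^2k).
\]
If $T=0$, the algorithm just returns $(\{v\},\emptyset)$. Otherwise
$\epsilon\theta^{-1}\ln k\ge24$, so the time is within the bound
$O(\epsilon^2\theta^{-2}k^{1+\epsilon}\ln^3k)$ of~\cite{LP13}.\qedhere
\end{itemize}
\end{proof}

\end{document}
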